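# Stochastic Expectation Maximization with Fitted Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced stochastic EM (sEM-vr) converges linearly near a local maximum of the likelihood. Its guarantee is the same in every epoch: on $N$ observations, the squared error is multiplied by roughly $L^2/(\lambda^2N)$, where $L$ is a Lipschitz constant of the E-step and $1-\lambda$ is the rate of batch EM. We propose sEM-fit, which learns its control variate from all earlier epochs and uses no more E-step evaluations than sEM-vr. Under the assumptions used to analyze sEM-vr, it satisfies the known bound. It also satisfies, in probability, a bound in which $L$ is replaced by a decreasing sequence. This sequence merges the singular values of the linearized E-step noise with the errors of earlier epochs. The bound is dimension-free, and the algorithm does not need to know the sequence. A lower bound for all randomized black-box algorithms shows that the sequence is optimal for every spectrum, up to logarithmic factors in its parameters. On a one-parameter Gaussian mixture, the squared error after $E$ epochs improves from $(\log N/N)^E$ to $(\log N/N)^{2^{E-1}}$.

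## 1 Introduction

Expectation Maximization (EM) [6] is the standard method for fitting mixtures, topic models and other latent variable models. On a large data set most of its cost lies in the E-step, which computes one conditional expectation per observation. Stochastic EM [2] samples a few observations per update, but its sampling noise makes convergence sublinear.

Chen, Zhu, Teh and Zhang [4] restored linear convergence with a control variate. Their algorithm, sEM-vr, performs a full E-step at a snapshot and uses it to correct the next $M$ stochastic updates. With $\kappa=L/\lambda$, they prove that each such epoch multiplies the mean squared error by $O(\kappa^2M^{-1}\log(M/\kappa^2))$. The bottleneck is the variance that the snapshot fails to remove.

In this paper we show that this variance can be made to fall much faster than the error. The full E-steps of past epochs span an affine space of control variates, and one extra stochastic update per iteration tracks the best element of that space. We prove three results about the resulting algorithm, sEM-fit.

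- **A sharper local rate.** Theorem 1 contains the bound of [4]. It also replaces $L$ in epoch $e$ by the $(e+1)$-th largest entry of an explicit list, at the price of a constant factor.
- **Optimality.** Theorem 2 shows that the same list governs every randomized algorithm that treats the E-steps as black boxes. In particular, it determines the exact power of $N$ in the best error attainable after each number of passes.
- **Consequences for EM.** For exponential families, the list is controlled by the fractions of missing information. For the toy mixture of [4], every epoch doubles the power of $N$.

The upper bound rests on one observation: the product of the errors over all epochs is controlled by a volume spanned by the stored E-steps.

## 2 Background

We recall batch EM and the local guarantee for sEM-vr.

### 2.1 EM Algorithm

Let $x$ be observed and $h$ hidden, with joint density

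$$p(x,h;\theta)=b(x,h)\exp\{\eta(\theta)^\top\phi(x,h)-A(\theta)\},\qquad \phi(x,h)\in\mathbb R^d.$$

The M-step maps a statistic $s$ to $R(s)=\arg\max_\theta\{\eta(\theta)^\top s-A(\theta)\}$. Given data $x_1,\dots,x_N$, put

$$f_i(s)=\mathbb E_{p(h\mid x_i;R(s))}[\phi(x_i,h)],\qquad F(s)=\frac1N\sum_{i=1}^N f_i(s).$$

Batch EM iterates $s\mapsto F(s)$. We study convergence to a fixed point $s_*$ and write $J_*=\nabla F(s_*)$. Cost is measured in evaluations of the maps $f_i$, and $N$ evaluations make one pass.

### 2.2 Variance Reduced Stochastic EM Algorithm

Epoch $e$ of sEM-vr starts at a snapshot $s_e$ and computes $F(s_e)$. It then performs $M$ updates

$$s\leftarrow(1-\rho)s+\rho\,[f_i(s)-f_i(s_e)+F(s_e)],\tag{1}$$

with $i$ uniform. The last iterate is $s_{e+1}$. An epoch costs $N+2M$ evaluations.

Suppose that each $f_i$ is $L$-Lipschitz, that $\nabla F$ is $\beta$-Lipschitz, and that all iterates stay within distance $\lambda/\beta$ of $s_*$. For $\rho\le\lambda/(32L^2)$, Theorem 1 of [4] gives

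$$\mathbb E\|s_E-s_*\|^2\le\big[\exp(-M\lambda\rho/4)+32L^2\rho/\lambda\big]^E\,\|s_0-s_*\|^2.\tag{2}$$

There $1-\lambda$ is the largest eigenvalue of $J_*$, and the proof uses it as a bound on the operator norm. We assume the norm bound explicitly. Proposition 4 gives an inner product in which the two coincide.

## 3 Stochastic Expectation Maximization with Fitted Control Variates

We describe the algorithm, place it among earlier methods, and then state the upper and lower bounds.

### 3.1 Algorithm Description

Fix an inner product on $\mathbb R^d$. Let $\mathcal H$ be the space of arrays $\mathbf y=(y_1,\dots,y_N)\in(\mathbb R^d)^N$ with $\sum_i y_i=0$, equipped with $\langle\mathbf y,\mathbf z\rangle=N^{-1}\sum_i\langle y_i,z_i\rangle$. The E-step noise at $s$ is

$$\mathbf g(s)=(f_i(s)-F(s))_{i=1}^N\in\mathcal H.$$

Every $\mathbf c\in\mathcal H$ is a control variate: for uniform $i$, the vector $f_i(s)-c_i$ has mean $F(s)$ and variance $\|\mathbf g(s)-\mathbf c\|^2$. Update (1) holds $\mathbf c$ fixed at $\mathbf g(s_e)$. We let it move.

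Let $\Pi$ be the projection onto a closed convex set $\mathcal K$ containing $s_0$ and $s_*$. The choice $\mathcal K=\mathbb R^d$ is allowed.

---

**sEM-fit, epoch $e$**

1. Compute and store $\mathbf g(s_e)$. Let $\mathcal A_e$ be the affine hull of the stored arrays $\mathbf g(s_j)$ with $0\le e-j\le1/(8\lambda\rho)$. Let $\mathbf v^1,\dots,\mathbf v^k$ be an orthonormal basis of its direction space, and put $p_j=(Nk)^{-1}\sum_l\|v^l_j\|^2$ for $j=1,\dots,N$.
2. Set $s=s_e$ and $\mathbf c=\mathbf g(s_e)$. Repeat $M$ times: draw $i$ uniformly and, independently, $j\sim p$; compute $y_i=f_i(s)-c_i$ and $y_j=f_j(s)-c_j$; and update

$$s\leftarrow\Pi\big((1-\rho)s+\rho y_i\big),\qquad \mathbf c\leftarrow\mathbf c+\frac{\lambda\rho}{Np_j}\sum_{l=1}^k\langle v^l_j,\,y_j-y_i\rangle\,\mathbf v^l.\tag{3}$$

3. Set $s_{e+1}=s$.

---

If $k=0$, the draw of $j$ and the update of $\mathbf c$ are skipped.

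An epoch uses at most $N+2M$ evaluations, as in sEM-vr. The array $\mathbf c$ is represented by its $k$ coordinates in $\mathcal A_e$, so an iteration needs $O(kd)$ extra arithmetic. Appending a snapshot to the basis needs $O(kNd)$. The main additional cost is memory: the algorithm keeps one table of E-step outputs per retained epoch.

### 3.2 Related Works

The snapshot in (1) comes from SVRG [12], and tables of E-step outputs go back to incremental EM [17]. Later work on variance reduced EM bounds the cost of reaching approximate stationarity [13, 9]. Geom-SPIDER-EM also converges linearly under a Polyak–Łojasiewicz condition [10].

For smooth finite sums under that condition, Peng, Tang and Jia [19] determine the worst-case complexity in unrestricted dimension. If the condition number satisfies $3\le\kappa\le\sqrt N$, reducing the objective gap by a factor $\varepsilon$ takes $\Theta\big(1+\log(1/\varepsilon)/(1+\log(\sqrt N/\kappa))\big)$ passes. In that model, the condition number alone cannot guarantee a gain that keeps growing from pass to pass. We identify finer quantities that do, and prove a lower bound in terms of them.

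Superlinear convergence itself is classical. For points in general position, the multivariate secant method has as its order the positive root of $z^{d+1}=z^d+1$ [18]. Incremental quasi-Newton methods [15, 14] converge superlinearly on sums of strongly convex functions, storing a matrix for each summand. Gower, Le Roux and Bach [11] improve control variates with Hessian information. sEM-fit uses no derivatives and estimates no Jacobian. Our concern is the precise dependence of the error on $N$ and on the spectrum after finitely many passes.

Several ingredients are borrowed. Fitting a control variate from snapshots is the reduced basis idea of Boyaval and Lelièvre [1]. The update of $\mathbf c$ is stochastic least squares with leverage score sampling [8]. Determinants have been used to bound products of errors for greedy reduced bases [7], and to bound GMRES residuals by products of singular values [16]. The lower bound uses shifted grids [3] and Gaussian conditioning under adaptive queries [20].

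### 3.3 Local Convergence Rate

Put $\bar r=\lambda/\beta$, and let $\mathcal B$ be the closed ball of radius $\bar r$ around $s_*$.

Consider numbers $2L\ge\sigma_1\ge\dots\ge\sigma_d\ge0$ and a nondecreasing function $\omega:[0,\bar r]\to[0,2L]$. We call $(\sigma,\omega)$ a **profile** of the problem if there is a linear map $G:\mathbb R^d\to\mathcal H$ whose $k$-th singular value is at most $\sigma_k$ for each $k$, and

$$\|\mathbf g(s)-\mathbf g(s_*)-G(s-s_*)\|\le\omega(\|s-s_*\|)\,\|s-s_*\|\qquad(s\in\mathcal B).\tag{4}$$

Given a profile and numbers $U_0,\tau,\zeta$, define

$$\begin{aligned}a_e&=\text{the $(e+1)$-th largest entry of }\ \sigma_1,\dots,\sigma_d,\ \omega(U_0),\dots,\omega(U_e),\\ U_{e+1}&=\max\{\zeta,\ \tau a_e\}\,U_e.\end{aligned}\tag{5}$$

**Theorem 1.** *Suppose that*

> *(a) $\|J_*\|\le1-\lambda$, with $0<\lambda\le1$;*
>
> *(b) on $\mathcal B$, $\mathbf g$ is $L$-Lipschitz and $\nabla F$ is $\beta$-Lipschitz;*
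>
> *(c) all iterates lie in $\mathcal B$.*

*Let $0<\rho\le\min\{1,\lambda/(32L^2)\}$, $q_0=\exp(-M\lambda\rho/4)$ and $q=q_0+24L^2\rho/\lambda$. Then sEM-fit satisfies, for every $E$,*

$$\mathbb E\|s_E-s_*\|^2\le q^E\|s_0-s_*\|^2.\tag{6}$$

*Moreover, let $0<\delta<1/2$, $128Eq\le\delta$ and $8E\lambda\rho\le1$. Take any profile, and define $a_e$ by (5) with $U_0=\|s_0-s_*\|$, $\tau^2=768\rho/(\lambda\delta)$ and $\zeta^2=64q_0/\delta$. With probability at least $1-2\delta$,*

$$\|s_E-s_*\|^2\le U_E^2=\|s_0-s_*\|^2\prod_{e=0}^{E-1}\frac{64}{\delta}\max\Big\{\exp(-M\lambda\rho/4),\ \frac{12a_e^2\rho}{\lambda}\Big\}.\tag{7}$$

**Remarks.** The condition on $\mathbf g$ holds if each $f_i$ is $L$-Lipschitz, because a variance is at most the second moment. Assumption (c) is automatic when $\|s_0-s_*\|\le\bar r/2$ and $\mathcal K$ is the ball of radius $\bar r/2$ around $s_0$.

A profile always exists: $G=0$ and $\omega\equiv L$ give $a_e=L$. For regular exponential families one can take $G=\nabla\mathbf g(s_*)$ and $\omega(r)=O(r)$, by Proposition 4. The algorithm does not use the profile, so (7) holds for the most favorable one.

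*Proof.* Write $r_e=\|s_e-s_*\|$, $w_e=\operatorname{dist}(\mathbf g(s_*),\mathcal A_e)$ and $\gamma^2=24\rho/\lambda$. Let $\mathbb E_e$ denote expectation given the history at the start of epoch $e$. Appendix A analyzes one epoch and shows that

$$\mathbb E_e r_{e+1}^2\le q\,r_e^2,\qquad \mathbb E_e r_{e+1}^2\le\tfrac54q_0r_e^2+\gamma^2w_e^2.\tag{8}$$

The first inequality gives (6). It also shows that once $r_e=0$, all later errors vanish almost surely. We turn to (7). Since $8E\lambda\rho\le1$, no snapshot is discarded.

*Step 1: one distance controls an epoch.* Let $\mathbf e_0,\dots,\mathbf e_E$ be the standard basis of $\mathbb R^{E+1}$, and define

$$u_j=\big(\gamma[\mathbf g(s_j)-\mathbf g(s_*)],\ \sqrt{2q_0}\,r_j\mathbf e_j\big)\in\mathcal H\oplus\mathbb R^{E+1},\qquad \bar w_e=\operatorname{dist}\big(0,\operatorname{aff}\{u_0,\dots,u_e\}\big).$$

Then $\bar w_e^2\le\|u_e\|^2\le2qr_e^2$. Call epoch $e$ *good* if $8qr_{e+1}^2\le\bar w_e^2$. A good epoch satisfies

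$$r_{e+1}\le r_e/2,\qquad \|u_{e+1}\|\le\bar w_e/2.\tag{9}$$

Let $\mathcal E_e$ be the event that $r_0,\dots,r_e>0$ and all epochs before $e$ are good. On this event, if $\sum_{j\le e}\alpha_j=1$, Cauchy–Schwarz and (9) give

$$\sum_{j\le e}\alpha_j^2r_j^2\ge\Big(\sum_{j\le e}r_j^{-2}\Big)^{-1}\ge\tfrac34r_e^2.$$

Hence $\bar w_e^2\ge\gamma^2w_e^2+\frac32q_0r_e^2>0$.

Put $X_e=r_{e+1}^2/\bar w_e^2$ on $\mathcal E_e$, and $X_e=0$ otherwise. By (8), $\mathbb E_eX_e\le1$. Markov's inequality gives $X_e\le1/(8q)$ for all $e<E$, except with probability $8Eq\le\delta$. The products $X_0\cdots X_{n-1}$ form a nonnegative supermartingale. By the maximal inequality they all stay at most $1/\delta$, except with probability $\delta$.

Work outside these two exceptional events, and fix $1\le n\le E$ with $r_n>0$. By induction, all epochs before $n$ are good. Therefore

$$r_1\cdots r_n\le\delta^{-1/2}\,\bar w_0\cdots\bar w_{n-1}.\tag{10}$$

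*Step 2: the distances multiply to a volume.* For $1\le e<n$, let $u'=\sum_{j<e}\alpha_ju_j$ be the orthogonal projection of $u_e$ onto the linear span of its predecessors. Put $\alpha=\sum_{j<e}\alpha_j$. The definition of $\bar w_{e-1}$ and (9) give

$$|\alpha|\,\bar w_{e-1}\le\|u'\|\le\|u_e\|\le\bar w_{e-1}/2.$$

So $|\alpha|\le1/2$. The vector $(u_e-u')/(1-\alpha)$ is an affine combination of $u_0,\dots,u_e$, and thus $\bar w_e\le2\|u_e-u'\|$. Also $\bar w_0=\|u_0\|$.

The product of the Gram–Schmidt lengths is the volume $\|u_0\wedge\dots\wedge u_{n-1}\|$. Inserting this in (10) and cancelling $r_1\cdots r_{n-1}$, we obtain

$$r_n\le r_0\,\delta^{-1/2}\,2^n\,\Big\|\frac{u_0}{r_0}\wedge\dots\wedge\frac{u_{n-1}}{r_{n-1}}\Big\|.\tag{11}$$

*Step 3: the profile bounds the volume.* The condition $128q\le\delta$ gives $2L\tau\le1$ and $\zeta\le1$, so $(U_e)$ is nonincreasing. Appending $\omega(U_j)$ with $j>e$ to the list in (5) therefore leaves its $(e+1)$-th largest entry unchanged. It follows that $a_0,\dots,a_{n-1}$ are the $n$ largest entries of

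$$\sigma_1,\dots,\sigma_d,\ \omega(U_0),\dots,\omega(U_{n-1}).\tag{12}$$

Assume inductively that $r_j\le U_j$ for $j<n$. By (4), $u_j/r_j=z_j+z_j'$, where

$$z_j=\big(\gamma G(s_j-s_*)/r_j,\ 0\big),\qquad \|z_j'\|\le\sqrt2\max\{\gamma\omega(U_j),\sqrt{2q_0}\}.$$

The wedge of any $k$ of the $z_j$ has norm at most $\gamma^k\sigma_1\cdots\sigma_k$, and vanishes if $k>d$.

Expand the wedge in (11) into $2^n$ terms. The bound for each nonzero term involves $n$ distinct entries of (12), so the term has norm at most $\prod_{e<n}\sqrt2\max\{\gamma a_e,\sqrt{2q_0}\}$. Since $\tau=4\sqrt2\,\gamma/\sqrt\delta$ and $\zeta=8\sqrt{q_0/\delta}$,

$$r_n\le r_0\prod_{e<n}\max\{\tau a_e,\zeta\}=U_n.$$

This completes the induction. $\square$

**Comparison with sEM-vr.** Bound (6) implies (2). Up to the constant, (7) replaces $L$ by $a_e$, and counting entries in (5) gives

$$a_e\le\max\{\sigma_k,\ \omega(U_{e+1-k})\}\qquad(1\le k\le e+1),$$

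where $\sigma_k=0$ for $k>d$. Thus (2) pays for the noisiest direction in every epoch, while (7) pays for each direction once. For example, if $\sigma_k=2^{1-k}L$ for $k\le E$ and $\omega(U_0)\le\sigma_E$, then $\prod_{e<E}a_e^2=2^{-E(E-1)}L^{2E}$, however large $d$ is.

**Comparison with batch EM.** Suppose that $\sigma_{k+1}=0$ and the start is close enough that $\tau\omega(U_0)\le\zeta$. After $k$ epochs the variance term drops out of (7). Each later epoch contributes $(64/\delta)\exp(-M\lambda\rho/4)$. Up to constants, this is the guarantee for $M$ damped batch EM steps, which would cost $M$ passes.

### 3.4 Optimality

We now ask whether any other use of the E-step evaluations can improve on (5). Fix $0<\lambda\le1/2$, $L\ge2$ and $\beta>0$. Fix a spectrum $\sigma_1\ge\dots\ge\sigma_d\ge0$ and a modulus $\omega(r)=\beta_gr$, with $0\le\beta_g\bar r\le\sigma_1\le L$.

Let $\mathcal C$ be the class of families of $L$-Lipschitz maps $f_1,\dots,f_N:\mathbb R^d\to\mathbb R^d$ that have a fixed point $s_*=F(s_*)$ with $\|s_*\|\le\bar r/2$, satisfy (a) and (b), and have profile $(\sigma,\omega)$.

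An algorithm knows all these parameters. It may choose each query $(i,s)$ adaptively and at random, receives $f_i(s)$ exactly, and has unlimited memory and computation. Write $U_E(\tau,r)$ for the value of (5) with $U_0=r$ and $\zeta=0$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $E\ge1$, $0<\varepsilon\le1/2$ and $K=(2E\log(N/\varepsilon))^C$, and suppose that $N\ge K^2L^2/\lambda^2$. Allow at most $(E+\frac12)N$ evaluations.*

> *(a) If $U_E\big(\frac{K}{\lambda\sqrt N},\bar r\big)\le\varepsilon\bar r$, then sEM-fit, with suitable $M$ and $\rho$, has error at most $\varepsilon\bar r$ with probability at least $3/4$ on every instance in $\mathcal C$.*
>
> *(b) If $U_E\big(\frac{1}{K\lambda\sqrt N},\frac{\bar r}{K}\big)>\varepsilon\bar r$, then every algorithm has error greater than $\varepsilon\bar r$ with probability at least $3/4$ on some instance in $\mathcal C$.*

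The proof is in Appendix B. For (b) we draw the maps at random, with one layer of localized affine perturbations for each $a_e$. While many components have few answered queries, the solution remains uncertain in every direction. That uncertainty limits what the next queries can reveal.

As an example, take a flat spectrum $\sigma_1=\dots=\sigma_d=\beta_g\bar r=L$. Then $U_E(\tau,\bar r)=\bar r(\tau L)^{\nu_E}$, where

$$\nu_{e+1}=\nu_e+\nu_{e-d}+1\quad(e\ge0),\qquad \nu_e=0\quad(e\le0).$$

Let $N\to\infty$ with the other parameters fixed. By Theorem 2, the smallest squared error that can be guaranteed with probability $3/4$ is $N^{-\nu_E}$, up to powers of $\log N$. For $d=1$ the exponents are $1,2,4,7,12,20,\dots$, where (2) gives $1,2,3,4,5,6,\dots$. They grow at the classical secant order recalled in Section 3.2.

## 4 Applications

We apply the analysis to a Gaussian mixture and to general exponential families. The proofs are in Appendix C.

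### 4.1 Toy Gaussian Mixture

Consider the model $0.2\,\mathcal N(\mu,1)+0.8\,\mathcal N(-\mu,1)$ used in [4]. With $h\in\{1,-1\}$ and statistic $xh$, the M-step is $\mu=s$, and

$$f_i(s)=x_i\tanh(sx_i-\log2).$$

The volume inequality (11) benefits from all derivatives of these maps, with no change to the algorithm.

**Corollary 3.** *Fix $E\ge1$, $\delta\in(0,1/2)$, $\lambda$, and a bound on $N^{-1}\sum_i|x_i|^{2E+2}$. Then (b) holds with constants $L,\beta\ge1$ that depend only on this bound. Assume (a) and (c), and take $M=N$ and $\rho=2^{E+2}\log N/(\lambda N)$. For large $N$, with probability at least $1-2\delta$,*

$$|s_E-s_*|^2=O\big((\log N/N)^{2^{E-1}}\big).$$

After five epochs, for instance, the exponent is $16$, whereas (2) gives $5$.

### 4.2 Exponential Families and Missing Information

Let $A_i(\eta)=\log\int b(x_i,h)\exp\{\eta^\top\phi(x_i,h)\}\,dh$. Call the model *regular* if all the $A_i$ are finite on an open convex set containing $\eta(R(\mathcal B))$. This always holds when $h$ takes finitely many values, as in mixtures and probabilistic latent semantic analysis.

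**Proposition 4.** *Consider a regular model in which each $f_i$ is $L$-Lipschitz and $\nabla F$ is $\beta$-Lipschitz on $\mathcal B$.*

> *(a) The derivative $G=\nabla\mathbf g(s_*)$ exists and has rank at most that of $J_*$. Inequality (4) holds with $\omega(r)=\min\{2L,\beta_gr\}$ for some finite $\beta_g$.*
>
> *(b) Suppose that $B=\nabla(\eta\circ R)(s_*)$ is symmetric positive definite and that the inner product in use is $v^\top Bv'$. Then $J_*$ is self-adjoint with eigenvalues $\mu_1\ge\dots\ge\mu_d\ge0$, and one may take $\sigma_k=\sqrt{L\mu_k}$.*

The condition on $B$ is standard in the analysis of stochastic EM [5, 10]. The numbers $\mu_k$ are the fractions of missing information [6]. The rate in (2) sees only the largest of them, through $\lambda=1-\mu_1$. By contrast, when $E\le d$ and $\beta_g\|s_0-s_*\|\le\sqrt{L\mu_E}$, bound (7) becomes

$$\|s_E-s_*\|^2\le\|s_0-s_*\|^2\prod_{k=1}^E\frac{64}{\delta}\max\Big\{\exp(-M\lambda\rho/4),\ \frac{12L\mu_k\rho}{\lambda}\Big\}.$$

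The variance term of the $k$-th epoch is proportional to the $k$-th fraction of missing information.

## 5 Conclusions and Discussions

Fitting the control variate to all past E-steps preserves the guarantee of sEM-vr and its number of evaluations. It turns the fixed contraction factor into the decreasing sequence (5). That sequence is optimal for black-box algorithms, up to logarithmic factors in its parameters.

The results have three limits. First, sEM-fit needs one table per retained epoch, whereas sEM-vr needs only $O(d)$ memory, and we have not measured running times. Second, the sharper bound (7) holds in probability; in mean square we prove only (6). Third, the hard instances of Theorem 2 satisfy the analytic assumptions of Theorem 1, but we do not show that they arise from exponential families. An algorithm that exploits the symmetry in Proposition 4(b), or the formulas of a particular model, may do better.

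## A Remaining Proof of Theorem 1

We prove (8). Fix an epoch. Let $\mathbf c_*$ be the point of $\mathcal A_e$ nearest to $\mathbf g(s_*)$, and let $P$ be the orthogonal projection onto the direction space of $\mathcal A_e$.

For the current state $(s,\mathbf c)$, put $r=\|s-s_*\|$, $D=\|\mathbf c-\mathbf c_*\|$ and $\mathbf z=\mathbf g(s)-\mathbf c$. A subscript $+$ marks values after one update, and $\mathbb E$ averages over that update. Since $\mathbf c\in\mathcal A_e$, we have $\|\mathbf g(s_*)-\mathbf c\|^2=w_e^2+D^2$. Hence

$$\|\mathbf z\|^2\le2(L^2r^2+w_e^2+D^2).\tag{13}$$

**The statistic.** By (a)–(c),

$$\|F(s)-s_*\|\le(1-\lambda)r+\beta r^2/2\le(1-\lambda/2)r.$$

We have $y_i=F(s)+z_i$ with $\mathbb Ez_i=0$, and $\Pi$ does not increase the distance to $s_*$. Since $(1-\lambda\rho/2)^2\le1-3\lambda\rho/4$,

$$\mathbb Er_+^2\le(1-\tfrac34\lambda\rho)r^2+2\rho^2(L^2r^2+w_e^2+D^2).\tag{14}$$

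**The control variate.** Its increment is $\lambda\rho\,\mathbf m$, where

$$\mathbf m=\frac1{Np_j}\sum_l\langle v^l_j,z_j-z_i\rangle\mathbf v^l.$$

If $p_j=0$, then $v_j^l=0$ for every $l$. Thus $\mathbb E\mathbf m=P\mathbf z$. By Cauchy–Schwarz and the definition of $p_j$,

$$\mathbb E\|\mathbf m\|^2\le\frac kN\sum_j\mathbb E_i\|z_j-z_i\|^2=2k\|\mathbf z\|^2.$$

Because $P(\mathbf g(s_*)-\mathbf c_*)=0$,

$$\mathbb E\mathbf c_+-\mathbf c_*=(1-\lambda\rho)(\mathbf c-\mathbf c_*)+\lambda\rho\,P(\mathbf g(s)-\mathbf g(s_*)).$$

By convexity, its squared norm is at most $(1-\lambda\rho)D^2+\lambda\rho L^2r^2$. Adding the variance, and using (13) and $k\lambda\rho\le1/8$, gives

$$\mathbb ED_+^2\le(1-\tfrac12\lambda\rho)D^2+\tfrac32\lambda\rho L^2r^2+\tfrac12\lambda\rho\,w_e^2.\tag{15}$$

If $k=0$, then $D=D_+=0$ and (15) is trivial.

**Combination.** Let $W=r^2+(8\rho/\lambda)D^2$. From (14) and (15),

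$$\mathbb EW_+\le(1-\tfrac34\lambda\rho+14\rho^2L^2)r^2+(1-\tfrac14\lambda\rho)\frac{8\rho}{\lambda}D^2+6\rho^2w_e^2.$$

The step size condition gives $14\rho^2L^2\le\lambda\rho/2$, so $\mathbb EW_+\le(1-\lambda\rho/4)W+6\rho^2w_e^2$. Iterating $M$ times,

$$\mathbb E_er_{e+1}^2\le q_0\Big(r_e^2+\frac{8\rho}{\lambda}D_0^2\Big)+\frac{24\rho}{\lambda}w_e^2,$$

where $D_0$ is the initial value of $D$. Finally, $D_0^2+w_e^2=\|\mathbf g(s_e)-\mathbf g(s_*)\|^2\le L^2r_e^2$. With $q_0\le1$ this gives the first inequality in (8). With $8\rho L^2/\lambda\le1/4$ it gives the second. $\square$

## B Proof of Theorem 2

### B.1 The upper bound

Start at $s_0=0$, with $\mathcal K$ the ball of radius $\bar r/2$ around $0$. Take

$$\delta=\tfrac18,\qquad M=\Big\lfloor\frac N{4E}\Big\rfloor,\qquad \rho=\frac{8\log(23N/\varepsilon)}{\lambda M}.$$

The total cost is at most $(E+\frac12)N$. We have $q_0=(\varepsilon/(23N))^2$ and $L^2\rho/\lambda\le64E\log(23N/\varepsilon)/K^2$. For large $C$, all conditions of Theorem 1 hold, with $\zeta\le\varepsilon$ and $\tau\le K/(\lambda\sqrt N)$.

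Every factor in (5) is at most one. If some factor equals $\zeta$, then $U_E\le\varepsilon\bar r$. Otherwise $U_E=U_E(\tau,\|s_*\|)$. By induction on $E$, this quantity is nondecreasing in both arguments, so again $U_E\le\varepsilon\bar r$. This proves (a).

### B.2 The hard instances

Rescale so that $\bar r=1$. Then $\beta=\lambda$ and $\beta_g\le\sigma_1\le L\le\lambda\sqrt N$. Only the first $E$ singular values affect $U_E$, so we may assume $d\le E$. In higher dimension, let the maps ignore the additional coordinates and return zero in them. Below, $\operatorname{poly}(E)$ denotes a quantity at most $(2E)^c$, for an absolute constant $c$ that does not depend on $C$.

Write $U_e=U_e(1/(K\lambda\sqrt N),1/K)$. This sequence is nonincreasing, and $U_E>\varepsilon$. In particular, $a_e>0$ for $e<E$.

Merge $\sigma_1,\dots,\sigma_d$ and $\beta_gU_0,\dots,\beta_gU_{E-1}$ in decreasing order, putting singular values first in ties. The first $e+1$ entries are $a_0,\dots,a_e$. Let $n_e\ge1$ of them be singular values, and put $m_e=e+1-n_e$. Set $\ell_e=U_{m_e-1}$ if $m_e\ge1$, and $\ell_e=1$ otherwise. Then $n_e$ is nondecreasing, and

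$$U_e\le\ell_e\le1,\qquad a_e\le\sigma_{n_e},\qquad a_e\le\beta_g\ell_e\ \text{ if }m_e\ge1.\tag{16}$$

**Cells.** For each level $e<E$ we define cells in the first $n=n_e$ coordinates. Each cell has a base point $z$ and a cutoff $\chi$. If $m_e=0$, there is one cell, with $z=0$ and $\chi\equiv1$.

Otherwise take $n+1$ grids of cubes of side $b=\ell_e/(2\sqrt n)$, shifted by $\frac{jb}{n+1}(1,\dots,1)$ for $j=0,\dots,n$. The cells are the cubes that meet the unit ball, and $z$ is a corner. Let $\chi$ be a product of smooth one-dimensional cutoffs. Choose it to be supported inside the cube and equal to one at distance at least $b/(2n+2)$ from the boundary. Its first and second derivatives can be bounded by $\operatorname{poly}(E)/\ell_e$ and $\operatorname{poly}(E)/\ell_e^2$.

Each coordinate of a point is at distance less than $b/(2n+2)$ from the boundaries of at most one grid. Hence every point of the unit ball has $\chi=1$ for some cell of each level.

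**Features.** Let $\psi:\mathbb R^d\to\mathbb R^p$ list a constant $\epsilon_0>0$ and, for each cell of each level $e$, the functions

$$\frac{\epsilon_0a_e}{\lambda\sqrt N}\,\chi(s)\,\ell_e,\qquad \frac{\epsilon_0a_e}{\lambda\sqrt N}\,\chi(s)\,(s-z)_k\quad(1\le k\le n_e).$$

Let $\Xi_1,\dots,\Xi_N$ be independent $p\times d$ standard Gaussian matrices. The matrix $\bar\Xi=N^{-1/2}\sum_i\Xi_i$ is also standard Gaussian. Define

$$f_i(s)=(1-2\lambda)s+2\lambda\sqrt N\,\Xi_i^\top\psi(s),\qquad \xi(s)=\bar\Xi^\top\psi(s).$$

Then $F(s)=(1-2\lambda)s+2\lambda\xi(s)$, so $F$ and $\xi$ have the same fixed points.

**Membership in $\mathcal C$.** Since $\ell_e>\varepsilon$, we have $\log p\le\operatorname{poly}(E)\log(1/\varepsilon)$. By a union bound, there is an event $\mathcal G$ of probability at least $15/16$ on which all entries of these $N+1$ matrices are at most $\operatorname{poly}(E)\log(N/\varepsilon)$ in absolute value.

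Each point lies in the support of at most $\operatorname{poly}(E)$ features. By (16), the derivative of any feature in coordinate $k$ is at most $\operatorname{poly}(E)\epsilon_0\sigma_k/(\lambda\sqrt N)$. Its second derivatives are at most $\operatorname{poly}(E)\epsilon_0\beta_g/(\lambda\sqrt N)$, and its value at $0$ is at most $\epsilon_0$.

We can therefore choose $1/\epsilon_0=\operatorname{poly}(E)\log(N/\varepsilon)$ so that $\psi$ is $1$-Lipschitz and, on $\mathcal G$, each $\Xi\in\{\Xi_1,\dots,\Xi_N,\bar\Xi\}$ satisfies

$$\lambda\sqrt N\,\|\Xi^\top\partial_k\psi\|\le\frac{\sigma_k}{4\sqrt d},\qquad \lambda\sqrt N\,\|\nabla^2(\Xi^\top\psi)\|\le\frac{\beta_g}4,\qquad \|\Xi^\top\psi(0)\|\le\frac14.\tag{17}$$

On $\mathcal G$, the map $\xi$ is thus a $\frac14$-contraction, and its fixed point has $\|s_*\|\le1/3$. Moreover $\|\nabla F\|\le1-\lambda$ and $\|\nabla^2F\|\le\lambda$, and each $f_i$ has Lipschitz constant at most $1+L/2\le L$.

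Centering removes the common term $(1-2\lambda)s$ and does not increase the norm of an array. So (17) gives (4) with $G=\nabla\mathbf g(s_*)$. It also shows that $G$ has norm at most $\sigma_k$ on the span of coordinates $k,\dots,d$. By the min–max principle, the $k$-th singular value of $G$ is at most $\sigma_k$. The instance belongs to $\mathcal C$.

### B.3 Hyperplanes through the queries

Fix the random seed of the algorithm. After it outputs $\hat s$, append queries at $\hat s$ until every component has been queried at least $E+1$ times. Number the queries to each component from $0$.

For $e<E$, choose measurably a hyperplane $H_{i,e}$ that contains the points of queries $m_e,\dots,e$ to component $i$, and whose normal lies in the first $n_e$ coordinates. This is possible because any $n_e$ points of $\mathbb R^{n_e}$ lie in a hyperplane. Let $H_{i,E}$ be a coordinate hyperplane through the point of query $E$. Each $H_{i,e}$ is determined before query $e$ to component $i$ is answered.

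At any moment, let $V_i$ be the span of the vectors $\psi(x)$ over the answered queries $x$ to component $i$. Put

$$\Sigma(y)^2=\frac1N\sum_i\operatorname{dist}(\psi(y),V_i)^2.$$

The function $\Sigma$ is $1$-Lipschitz. Given the history, the projections of the columns of each $\Xi_i$ onto $V_i$ are known, and their projections onto $V_i^\perp$ are independent standard Gaussians. This follows by induction, since a query reveals the projections onto at most one further direction, chosen from the history.

Let $\delta_0=1/(128(E+1)^2)$. On $\mathcal G$, call query $e\le E$ to component $i$ *lucky* if

$$\operatorname{dist}(s_*,H_{i,e})<\delta_0\Sigma(s_*),$$

where $\Sigma$ is evaluated just before the answer.

**Lemma 5.** *Given the history before such a query, the probability that $\mathcal G$ holds and the query is lucky is at most $2\delta_0$.*

*Proof.* Write the hyperplane as $H=\{x:\langle v,x\rangle=c\}$ with $\|v\|=1$, and let $\Pi_H$ be the projection onto it. Condition further on all the matrices $\Xi_i(I-vv^\top)$. They determine the map $\Pi_H\circ\xi$. If this map is not a $\frac14$-contraction, then $\mathcal G$ fails. Otherwise let $y$ be its fixed point, which is now determined.

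The extra conditioning does not change the law of the vectors $\Xi_iv$. Hence $Z=\langle v,\xi(y)\rangle-c$ is Gaussian with variance $\Sigma(y)^2$.

On $\mathcal G$, put $D=\operatorname{dist}(s_*,H)$. Since $\Pi_Hs_*=\Pi_H\xi(s_*)$, we have $\|y-s_*\|\le\frac14\|y-s_*\|+D$. Therefore

$$\|y-s_*\|\le\tfrac43D,\qquad |Z|\le\|\xi(y)-\xi(s_*)\|+D\le\tfrac43D.$$

If the query is lucky, then $\Sigma(y)\ge\frac23\Sigma(s_*)$, and so $|Z|<2\delta_0\Sigma(y)$. Whatever the mean of $Z$, this has probability at most $4\delta_0/\sqrt{2\pi}\le2\delta_0$. $\square$

### B.4 The uncertainty left in one component

**Lemma 6.** *Suppose that $\mathcal G$ holds, $0\le e\le E$, and $\operatorname{dist}(s_*,H_{i,j})\ge U_j$ for all $j<e$. Until query $e$ to component $i$ is answered,*

$$\operatorname{dist}(\psi(s_*),V_i)\ge\epsilon_0KU_e/3.$$

*Proof.* For $e=0$, we have $V_i=\{0\}$ and $\|\psi(s_*)\|\ge\epsilon_0=\epsilon_0KU_0$.

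For $e\ge1$, put $k=e-1$ and choose a cell of level $k$ with $\chi(s_*)=1$. Let $\Lambda$ be the signed distance to $H_{i,k}$, and let $D=|\Lambda(s_*)|\ge U_k$.

The function $\chi\Lambda$ vanishes at queries $0,\dots,k$ to component $i$. Indeed, queries $m_k,\dots,k$ lie in $H_{i,k}$. A query $j<m_k$ lies in $H_{i,j}$, whose normal uses only the first $n_j\le n_k$ coordinates. In the first $n_k$ coordinates, that query is therefore at distance at least $U_j\ge\ell_k$ from $s_*$. The cell has diameter $\ell_k/2$, so $\chi$ vanishes there.

In those coordinates the base point is within $\ell_k$ of $s_*$, so $|\Lambda(z)|\le D+\ell_k$. Hence $\chi\Lambda=\langle w,\psi\rangle$ for a vector $w$ with

$$\|w\|\le\frac{\lambda\sqrt N}{\epsilon_0a_k}\Big(2+\frac D{\ell_k}\Big).$$

This vector is orthogonal to $V_i$. The ratio $D/(2+D/\ell_k)$ increases with $D$, and $U_k\le\ell_k$. Consequently

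$$\operatorname{dist}(\psi(s_*),V_i)\ge\frac D{\|w\|}\ge\frac{\epsilon_0a_kU_k}{3\lambda\sqrt N}=\frac{\epsilon_0KU_e}3.\qquad\square$$

### B.5 Counting the queries

Exactly $(E+1)N$ queries have a number at most $E$. By Lemma 5 and Markov's inequality, with probability at least $7/8$ the event $\mathcal G$ holds and fewer than $N/(4E+4)$ queries are lucky. Work on this event.

Let $I_{-1}$ be the set of components with no lucky query, and define

$$I_e=\{i\in I_{e-1}:\operatorname{dist}(s_*,H_{i,e})\ge U_e\}\qquad(0\le e\le E).$$

Put $\vartheta=1/(4(E+1)^2)$, and order $I_{e-1}$ by the time of query $e$. Suppose that, when this query is made to $i\in I_{e-1}$, at least $\vartheta N$ members of $I_{e-1}$ have not yet had theirs answered. Lemma 6 gives $\Sigma(s_*)\ge\sqrt\vartheta\,\epsilon_0KU_e/3$. The query is not lucky, so

$$\operatorname{dist}(s_*,H_{i,e})\ge\tfrac13\delta_0\sqrt\vartheta\,\epsilon_0K\,U_e\ge U_e$$

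when $C$ is large enough. This applies to all but fewer than $\vartheta N$ members, so $|I_{e-1}\setminus I_e|<\vartheta N$. Summing over $e$,

$$|I_E|>N-\frac N{4E+4}-(E+1)\vartheta N=\frac{E+1/2}{E+1}\,N.$$

The original algorithm makes at most $(E+\frac12)N$ queries, so it cannot query every member of $I_E$ at least $E+1$ times. For some $i\in I_E$, query $E$ is therefore an appended one, and $\hat s\in H_{i,E}$. It follows that $\|\hat s-s_*\|\ge U_E>\varepsilon$.

This holds with probability at least $7/8$ for each seed. Averaging over the seed yields an instance in $\mathcal G$, hence in $\mathcal C$, on which the algorithm fails with probability at least $7/8$. This proves (b). $\square$

## C Details of the Applications

### C.1 Proof of Corollary 3

The $k$-th derivative of $f_i$ is bounded by a constant times $|x_i|^{k+1}$. The moment bound thus gives (b), and it bounds the first $E$ derivatives of $\mathbf g$ in $\mathcal H$. Constants below do not depend on $N$.

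We have $q_0=N^{-2^E}$ and $\gamma^2=\Theta(\log N/N)$. For large $N$, Theorem 1 applies and $\sqrt{q_0}\le\gamma^{2^E}\le1$. Work on the event of its proof, and fix $1\le n\le E$ with $r_n>0$. Then $1\ge\bar r\ge r_0\ge\dots\ge r_n$.

By Taylor's theorem,

$$\frac{u_j}{r_j}=\sum_{k=1}^{n-1}\pm\gamma r_j^{k-1}\Big(\frac{\mathbf g^{(k)}(s_*)}{k!},\,0\Big)+O(\gamma r_j^{n-1})+\big(0,\sqrt{2q_0}\,\mathbf e_j\big).$$

Expand the wedge in (11). Terms that contain the last summand contribute $O(\sqrt{q_0})$. In any other nonzero term, each order $k<n$ occurs at most once. The powers of the $r_j$ in that term, sorted increasingly, are therefore at least $0,1,\dots,n-1$. The product is largest when smaller errors receive smaller powers. Hence

$$r_n=O\Big(\gamma^n\prod_{j=1}^{n-1}r_j^{\,n-1-j}+\sqrt{q_0}\Big).$$

Since $n+\sum_{j=1}^{n-1}(n-1-j)2^{j-1}=2^{n-1}$, induction gives $r_n=O(\gamma^{2^{n-1}})$. $\square$

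### C.2 Proof of Proposition 4

(a) We have $f_i(s)=\nabla A_i(\eta(R(s)))$. Each $A_i$ is analytic, and its Hessian is the posterior covariance of $\phi(x_i,h)$. Changing $\eta$ does not change the null sets of the posterior, so the kernel of this Hessian does not depend on $\eta$.

Let $\mathcal N$ be the intersection of these kernels. Every $\nabla A_i$ is invariant under translation by $\mathcal N$. On $\mathcal N^\perp$, the function $\bar A=N^{-1}\sum_iA_i$ has a positive definite Hessian and a convex domain. Its gradient there is thus an analytic diffeomorphism onto an open set. Inverting it gives

$$f_i(s)=\Phi_i\big(P_{\mathcal N^\perp}F(s)\big)$$

with $\Phi_i$ analytic.

By the chain rule, $G$ exists and factors through $J_*$, and the remainder in (4) is $O(\|s-s_*\|^2)$ near $s_*$. Since $\|G\|\le L$, the remainder is also at most $2L\|s-s_*\|$ throughout $\mathcal B$. A large enough $\beta_g$ therefore works on all of $\mathcal B$.

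(b) Let $C_i$ be the posterior covariance at $s_*$. Then $J_i=\nabla f_i(s_*)=C_iB$ is self-adjoint and positive semidefinite in the chosen inner product. So is the average $J_*$. From $\|J_i\|\le L$ we get

$$\|Gv\|^2\le\frac1N\sum_i\|J_iv\|^2\le\frac LN\sum_i\langle v,J_iv\rangle=L\langle v,J_*v\rangle.$$

By the min–max principle, the $k$-th singular value of $G$ is at most $\sqrt{L\mu_k}$. $\square$
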